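# Exact adaptive risks in white noise, non-Gaussian regression and density estimation coincide at every smoothness

Claude

*Autonomous unpublished manuscript*

*2020 Mathematics Subject Classification.* 62G07, 62G08; secondary 62B15, 62G20.

*Key words and phrases.* Adaptive estimation, exact constants, Fisher information, comparison of experiments.

**Abstract.** We consider estimation of a periodic function of $d$ variables in three models: Gaussian white noise, regression with uniform random design and a known family of response laws, and density estimation for densities bounded away from zero. The function has values in a fixed compact interval. It belongs to a scale of Hölder classes, whose smoothness ranges over any compact subset of $(0,\infty)$, or of Sobolev classes of continuous functions. The loss is a power of the error at a point or in $L_q$.

Suppose that two such models are smooth in their parameter and have the same Fisher information. We prove that every estimator in one model has a counterpart in the other whose maximal risk is larger by a factor of at most $1+o(1)$, on all classes of the scale simultaneously. Minimax and adaptive risks therefore agree with their exact constants. This includes low smoothness, where the experiments are not equivalent in the sense of Le Cam.

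For additive errors, the passage from white noise estimators to regression estimators needs only finite Fisher information. The opposite passage needs more. For some error density with finite information, the logarithmic payment for pointwise adaptation drops, along a subsequence, to an arbitrarily slowly growing factor.

## 1. Introduction

Exact results on adaptive estimation are usually proved in Gaussian white noise. Lepski (1990) showed there that the value of a function at a point cannot be estimated at the minimax rate on two Hölder classes at once. Lepski and Spokoiny (1997) found the exact payment for adaptation. Their work was extended by Tsybakov (1998) and Klemelä and Tsybakov (2001), and Cai and Low (2005) gave a general theory of the rates.

White noise is meant to represent other models. In Section 4.1 of their paper, Lepski and Spokoiny expressed the belief that non-Gaussian regression and density estimation behave in the same way, and they pointed to the asymptotic equivalence of experiments. That theory is now well developed; see Brown and Low (1996a), Nussbaum (1996), Grama and Nussbaum (2002), Brown, Carter, Low and Zhang (2004) and Reiß (2008). It does not settle the question, for two reasons.

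First, equivalence requires smoothness above $1/2$ in dimension one, and it fails at $1/2$ (Brown and Zhang, 1998). For multivariate Gaussian regression the threshold is $d/2$.

Second, equivalence controls only bounded losses. The payment for adaptation is caused by events whose probability is a power of $1/n$, with an exponent proportional to the power of the loss. Such events can be much rarer than the Le Cam distance resolves. For density estimation on a Hölder class of order $\beta>1/2$, the squared distance is at least of order $n^{(1-2\beta)/(2\beta+1)}$ (Ray and Schmidt-Hieber, 2018).

Exact constants have therefore been carried to other models one problem at a time. Examples are Efromovich (1996) for quadratic loss in general regression, Korostelev and Nussbaum (1999) for densities in the uniform norm, and Butucea (2001) for adaptive estimation of a density at a point. Young, Shah and Samworth (2026) study constants in pointwise regression with an unknown error law. Cai and Zhou (2009) obtained an equivalence for unbounded losses in regression reduced to local medians, where the noise level is set by the error density at the median.

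We prove one theorem for all estimators at once. It applies to periodic Hölder and Sobolev classes with bounded range, and to pointwise and $L_q$ losses. It says that, for smooth models, the attainable risks depend on the model only through its Fisher information, up to a factor $1+o(1)$. Neither the optimal white noise estimator nor its risk has to be known.

The proof does not compare the two experiments at the same function. From data generated by $f$ we simulate data of the second model at a nearby trigonometric polynomial $g$. This polynomial belongs to every class of the scale that contains $f$, and $f$ can be recovered from it at negligible cost. The simulation error is smaller than any prescribed power of $1/n$.

Two ideas in the simulation come from earlier work. The use of a few additional observations goes back to Le Cam; see Mammen (1986) and Low and Zhou (2007). The use of signed kernels with small negative part, including Hermite kernels that transform a Gaussian mean nonlinearly, is taken from Lou, Bresler and Pananjady (2024, 2025).

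Section 2 states the main theorem. Section 3 applies it to pointwise adaptation and shows that finite Fisher information alone does not preserve the logarithmic payment. Section 4 describes what remains open. The main proof is in Section 5.

## 2. Transfer of Estimators between Models

### 2.1. Models

Let $\mathbb T=\mathbb R^d/\mathbb Z^d$ and $\Theta=[A,B]$ with $A<B$. The unknown function $f$ maps $\mathbb T$ into $\Theta$. Each model has an information function $I$ on $\Theta$.

**(W) White noise.** We observe
$$dY(x)=\Gamma(f(x))\,dx+n^{-1/2}dW(x),$$
where $\Gamma\in C^\infty(\Theta)$ and $\Gamma'>0$. Here $I=(\Gamma')^2$. For constant $I$ this is the usual model with noise level $\varepsilon=(nI)^{-1/2}$.

**(D) Density estimation.** We observe $n$ independent variables with density $f$. Here $0<A<1<B$ and $I(\theta)=1/\theta$.

**(R) Regression.** We observe $n$ independent pairs $(X_i,Y_i)$. The point $X_i$ is uniform on $\mathbb T$. Given $X_i$, the response $Y_i$ has density $\pi_{f(X_i)}$ with respect to a measure $\mu$. The family $(\pi_\theta)$ is known.

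For (R) we consider three conditions.

$(S1)$ The map $\theta\mapsto\pi_\theta$ from $\Theta$ to $L_1(\mu)$ is injective and infinitely differentiable.

$(S2)$ For each $l\ge1$ one has $\partial_\theta^l\pi_\theta=l!\,s_{l,\theta}\,\pi_\theta$, where $\sup_\theta\int|s_{l,\theta}|^k\pi_\theta\,d\mu<\infty$ for every $k$.

$(S3)$ The function $I(\theta)=\int s_{1,\theta}^2\pi_\theta\,d\mu$ is positive and continuous.

The *smooth models* are (W), (D), and (R) under $(S1)$–$(S3)$. They include additive Gaussian, logistic, Student and Cauchy errors. They also include binary and Poisson regression, when $\Theta$ lies in the interior of the parameter set.

### 2.2. Classes and risks

A class is indexed by $\alpha=(\beta,r,L)$ and has the form
$$F_\alpha=\{f:\ |f|_\alpha\le L,\ A\le f\le B\}.$$
For $r=\infty$ we use the Hölder seminorm. With $k=\lceil\beta\rceil-1$, it is
$$|f|_\alpha=\max_{|a|=k}\ \sup_{x\ne x'}\frac{|D^af(x)-D^af(x')|}{|x-x'|^{\beta-k}} .$$
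For $1\le r<\infty$ the order $\beta$ is an integer with $\beta r>d$, and $|f|_\alpha=(\sum_{|a|=\beta}\|D^af\|_r^r)^{1/r}$.

A *scale* $\mathcal A$ is a set of such indices in which $\beta$ and $L$ stay in compact subsets of $(0,\infty)$, and only finitely many pairs $(\beta,r)$ with $r<\infty$ occur. Thus
$$\beta_0=\inf_{\alpha\in\mathcal A}(\beta-d/r)>0 .$$

Let $\|u\|$ be either $|u(t_0)|$ for a fixed point $t_0$, or the $L_q(\mathbb T)$ norm with $1\le q\le\infty$. For a fixed $p\ge1$, put
$$R_n(T;\alpha)=\sup_{f\in F_\alpha}\bigl(E_f\|T-f\|^p\bigr)^{1/p}.$$
Whenever (D) is one of the two models under comparison, the classes in both models are restricted to functions with $\int f=1$.

### 2.3. Main results

**Theorem 2.1.** *Fix a scale $\mathcal A$ and a loss. Let $\mathcal E'$ be a smooth model. Let $\mathcal E$ be a model with the same information function, of one of the following kinds:*

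1. *a smooth model;*
2. *regression with $Y_i=f(X_i)+\xi_i$, where the errors have a known absolutely continuous density with finite Fisher information.*

*Then there is a sequence $\gamma_n\to0$ with the following property. For all large $n$ and every estimator $T$ in $\mathcal E'$, there is an estimator $T^*$ in $\mathcal E$, with the same $n$, such that*
$$R_n(T^*;\alpha)\le(1+\gamma_n)\,R_n(T;\alpha)\qquad\text{for all }\alpha\in\mathcal A. \tag{2.1}$$

The sequence $\gamma_n$ does not depend on $T$ or $\alpha$. When both models are smooth, their roles can be exchanged. This gives the next statement.

**Corollary 2.2.** *For arbitrary positive normalizations $\psi_n(\alpha)$, define the adaptive risk*
$$\mathcal R_n(\mathcal E)=\inf_T\ \sup_{\alpha\in\mathcal A}\frac{R_n(T;\alpha)}{\psi_n(\alpha)} .$$
*If $\mathcal E$ and $\mathcal E'$ are smooth models with the same information function, then*
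$$\mathcal R_n(\mathcal E)=(1+o(1))\,\mathcal R_n(\mathcal E'),$$
*uniformly in the choice of the normalizations.*

*Remark 2.1.* A scale may consist of one class. The ratio of the minimax risks in the two models then tends to one. This holds even when the white noise risk has no known closed form. An example is nonadaptive estimation at a point, where linear methods are not exactly minimax (Sacks and Strawderman, 1982).

*Remark 2.2.* The pointwise loss admits no analogue of (2.1) in the opposite direction under assumption 2 alone; see Theorem 3.2.

### 2.4. The procedure

The estimator $T^*$ is built in four stages.

1. A small part of the data gives a smooth pilot estimate $\theta_0$.
2. An approximate score linearizes the model around $\theta_0$. The resulting statistics are turned into Gaussian observations, on a fine grid, of a smoothed version of a function $\tilde f=G(\theta_0,f)$.
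3. A small contraction gives observations of a polynomial $g$ that lies in the original classes. It also reduces the noise slightly. From these observations we simulate the data of $\mathcal E'$ at $g$.
4. We apply $T$ and invert the contraction and the map $G$.

The construction is randomized. Since the loss is convex, averaging over the auxiliary randomness gives a nonrandomized estimator that also satisfies (2.1).

## 3. Pointwise Adaptation on Hölder Classes

In this section $d=1$, $r=\infty$, and the loss is taken at a point $t_0\in(0,1)$.

Let $\beta\in[\beta_*,\beta^*]$ with $0<\beta_*<\beta^*\le1$, and let $L\in[L_*,L^*]$. Put
$$\psi_n(\beta,L)=L^{\frac1{2\beta+1}}\left[\frac{(2\beta+1)(\beta+1)}{4\beta^2}\left(\frac p{2\beta_*+1}-\frac p{2\beta^*+1}\right)\frac{\log n}{nI}\right]^{\frac\beta{2\beta+1}}.$$

Theorems 3.1 and 3.2 of Lepski and Spokoiny (numbered as in the 1994 preprint) concern white noise with $\varepsilon^2=1/(nI)$. They give an estimator whose risk, normalized by $\psi_n$, is at most $1+o(1)$ uniformly over these Hölder classes. They also give the matching lower bound, using the zero function and one bump whose height and support shrink. After a constant is added, these two functions belong to our periodic classes. Theorem 2.1 therefore gives the following.

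**Corollary 3.1.** *In regression with additive errors satisfying $(S1)$–$(S3)$, the adaptive risk with these normalizations tends to $1$. If the errors only have finite Fisher information $I$, its upper limit is at most $1$.*

This includes $\beta_*\le1/2$. The next theorem shows that the lower bound needs more than finite information.

Fix $L$ and $0<\beta_1<\beta_2$ with $\beta_1\le1$. In white noise, a risk bound $Cn^{-\beta_2/(2\beta_2+1)}$ on the smoother class forces, for the same large $n$, a risk of at least $c(\log n/n)^{\beta_1/(2\beta_1+1)}$ on the rougher class. See Lepski (1990), Brown and Low (1996b), and Lepski and Spokoiny (1997).

**Theorem 3.2.** *Let $\ell_n\to\infty$ arbitrarily slowly. There is an infinitely differentiable error density, with finite Fisher information and all moments finite, for which the following holds. Along a sequence of sample sizes $n=n_k$, there are estimators $T_k$ with*
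$$R_n(T_k;\beta_2,L)\le Cn^{-\frac{\beta_2}{2\beta_2+1}},\qquad R_n(T_k;\beta_1,L)\le C\left(\frac{\ell_n}n\right)^{\frac{\beta_1}{2\beta_1+1}}.$$

*Proof.* Let $\chi$ be a smooth density supported in $[-1,1]$, with Fisher information $J<\infty$. Choose an increasing sequence $n_k$ such that $\ell_{n_k}\ge k^2$ and
$$w_k=(k^2/n_k)^{\beta_1/(2\beta_1+1)}\le2^{-k},\qquad k\ge1 .$$
Put $m_k=w_k^2/k^2$ for $k\ge1$. Also put $w_0=1$, $m_0=1-\sum_{k\ge1}m_k$ and $H=B-A+3$. The error density is
$$\pi(y)=\sum_{k\ge0}\frac{m_k}{w_k}\,\chi\!\left(\frac{y-kH}{w_k}\right).$$
The summands have disjoint supports. Hence $\pi$ is smooth, and its information is $J(m_0+\sum_{k\ge1}k^{-2})<\infty$. All its moments are finite.

Take $n=n_k$. The error $\xi_i$ comes from the $k$th summand exactly when $Y_i\in kH+[A-1,B+1]$. Among these observations, let $(X,Y)$ be the one closest to $t_0$, at distance $\Delta$. Both classes have $\beta_1$-Hölder constant at most some $L'$. Therefore, with probability one,
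$$f(t_0)\in\mathcal J=\{\theta:\ |\theta-Y+kH|\le w_k+L'\Delta^{\beta_1}\}.$$
If there is no such observation, put $\mathcal J=\Theta$ and $\Delta=1/2$.

We have $P(\Delta>t)\le e^{-2nm_kt}$ and $(nm_k)^{-\beta_1}=w_k$. So the length of $\mathcal J$ satisfies $E|\mathcal J|^p\le Cw_k^p$.

Apply Theorem 2.1 to a white noise kernel estimator. This gives a regression estimator $T$ with risk $O(n^{-\beta_2/(2\beta_2+1)})$ on the smoother class. Let $T_k$ be the projection of $T$ onto $\mathcal J$. Then
$$|T_k-f(t_0)|\le\min\{|T-f(t_0)|,\ |\mathcal J|\},$$
which proves both bounds. ∎

For this density the score has no finite moment of order greater than two, so $(S2)$ fails.

## 4. Further Developments

**4.1. Other models.** The proof uses Poissonization, and hence the random design. We do not treat fixed designs, unknown response laws or spectral densities. The last of these was also proposed by Lepski and Spokoiny.

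**4.2. Other losses.** The inversion of $G$ uses the fact that the loss is monotone in $|T-f|$. Theorem 2.1 makes no assertion about derivatives or integral functionals.

**4.3. Less regular errors.** For Laplace errors we obtain only the transfer of upper bounds from white noise. Theorem 3.2 shows that some additional condition is needed for the converse. We do not know the weakest one.

## 5. Proofs

Fix exponents with $1/(2\beta_0+d)<a_1<a_2<1/d$, and put
$$K=\lfloor n^{a_2}\rfloor,\qquad m=K^d,\qquad N=n/m .$$
Let $x_1,\dots,x_m$ be the regular grid on $\mathbb T$. Let $C_j$ be the cube of side $1/K$ centred at $x_j$.

The integer $M$ will be of order $n^{a_1}$. We write $\mathcal T_M$ for the real trigonometric polynomials of degree at most $M$ in each variable. For large $n$ we have $2M<K$, and so
$$\frac1m\sum_ju(x_j+z)=\int u\qquad\text{for all }u\in\mathcal T_{2M},\ z\in\mathbb T. \tag{5.1}$$

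An *observation of $a$ with precision $t$* is a variable with law $\mathcal N(a,1/t)$.

We say that data can be *turned into* other data if, for every $Q$, some Markov kernel does this with total variation error $O(n^{-Q})$. The kernel must not depend on unknown quantities, and the bound must be uniform over their stated range. Such errors are called *negligible*. A polynomial number of these operations still has negligible error.

We shall use signed kernels of total mass one. Suppose that such a kernel has negative part of mass $k^-(x)$ at the input $x$. Replacing it by its normalized positive part changes it by at most $2k^-(x)$ in $L_1$. The output law therefore changes by at most $Ek^-(X)$ in total variation.

### 5.1. Four lemmas on simulation

The first lemma is classical (Hansen and Torgersen, 1974).

**Lemma 5.1.** *Let $A_1,A_2$ be linear maps into Hilbert spaces, the second of finite dimension. Suppose that $\|A_2u\|\le\|A_1u\|$ for all $u$. Then an observation of $A_1u$ in standard Gaussian noise yields exactly an observation of $A_2u$ in standard Gaussian noise.*

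*Proof.* Write $A_2=DA_1$ with $\|D\|\le1$. Apply $D$, and add independent Gaussian noise with covariance $\mathrm{Id}-DD^*$. ∎

In particular, an observation can be split into independent observations whose precisions add up to the original one.

Let $H_x$ be the Hermite polynomials, defined by $\sum_xH_x(w)s^x/x!=e^{ws-s^2/2}$. We use three facts about them.

- If $Z$ is standard normal, then $EH_x(a+Z)=a^x$.
- $H_x(w)>0$ for $w>2\sqrt x$. Indeed, the zeros are the eigenvalues of the tridiagonal matrix with zero diagonal and off-diagonal entries $\sqrt1,\dots,\sqrt{x-1}$.
- $|H_x(w)|\le\sqrt{x!}\,e^{w^2/4}$ (Indritz, 1961).

Write $\varphi_v$ for the $\mathcal N(0,v)$ density and $\varphi=\varphi_1$. Put
$$\Lambda(\tau)=\frac\tau{1+\tau}-\frac{1-e^{-2\tau}}2 .$$
Since $\Lambda(0)=0$ and $\Lambda'(\tau)=(1+\tau)^{-2}-e^{-2\tau}$, this function is positive and increasing for $\tau>0$.

**Lemma 5.2.** *Fix $v>0$. One Markov kernel maps $\mathrm{Poisson}(\lambda)$ to $\mathcal N(\lambda,v)$ for all $\lambda<v$. Another maps $\mathcal N(\lambda,v)$ to $\mathrm{Poisson}(\lambda)$ for all $\lambda>v$. In both cases the total variation error is at most*
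$$2(2+\lambda)e^{-\rho\Lambda(\tau)},\qquad \rho=\max(v,\lambda^2/v),\quad \tau=\tfrac12\log(\rho/\lambda).$$
*For $\lambda=0$ the error is zero.*

*Proof.* With $w=(y+v)/\sqrt v$, define the signed kernels
$$k_1(y\mid x)=v^{-x/2}H_x(w)\varphi_v(y),\qquad k_2(x\mid y)=e^{-y-v/2}\,\frac{v^{x/2}}{x!}H_x(w).$$
The generating function and the formula for $EH_x(a+Z)$ show that both have mass one. They also give
$$\sum_x\frac{e^{-\lambda}\lambda^x}{x!}k_1(y\mid x)=\varphi_v(y-\lambda),\qquad \int k_2(x\mid y)\varphi_v(y-\lambda)\,dy=\frac{e^{-\lambda}\lambda^x}{x!}.$$
For the second identity, use $e^{-y-v/2}\varphi_v(y-\lambda)=e^{-\lambda}\varphi_v(y-\lambda+v)$.

The case $\lambda=0$ is now clear, since $k_1(\cdot\mid0)=\varphi_v$. For $\lambda>0$, the expected negative mass is in both cases
$$E^-=e^{-\lambda}\sum_x\frac{(\lambda/\sqrt\rho)^x}{x!}\int\max\{-H_x(w),0\}\,\varphi(w-\sqrt\rho)\,dw .$$
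Let $a>0$. Where $H_x(w)<0$ we have $aw\le2a\sqrt x\le a^2+x$. Hence
$$\max\{-H_x(w),0\}\le\sqrt{x!}\,\exp\{w^2/4+\tau(a^2+x-aw)\}.$$
Evaluate the Gaussian integral and use $e^{2\tau}=\rho/\lambda$. This gives
$$E^-\le\sqrt2\,\sum_x\left(\frac{e^{-\lambda}\lambda^x}{x!}\right)^{1/2}\exp\left\{\frac{\rho-\lambda}2-2\tau a\sqrt\rho+\tau(1+\tau)a^2\right\}.$$
For $a=\sqrt\rho/(1+\tau)$ the exponent equals $-\rho\Lambda(\tau)$. By the Cauchy–Schwarz inequality with weights $(1+x)^2$, the sum is at most $\sqrt2(2+\lambda)$. ∎

**Lemma 5.3.** *Fix an integer $l\ge2$ and constants $c>0$, $0<\varrho<1$. An observation of $a$ with precision $cN$, where $|a|\le N^{-\varrho}$, can be turned into an observation of $a^l$ with precision $N^{1+\varrho/4}$.*

*Proof.* Split the observation into $\lceil cN^{1-\varrho}\rceil$ pieces of equal precision $t$. For large $n$ we have $N^\varrho/2\le t\le N^\varrho$. After rescaling, each piece is $y\sim\mathcal N(z,1)$, with $z=a\sqrt t$ and $|z|\le1$.

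Put $\zeta=t^{-1/4}$. For a fixed integer $k$, use the signed kernel
$$\varphi(w)\{1+P(y,w)\},\qquad P(y,w)=\sum_{i=1}^k\frac{\zeta^i}{i!}H_{li}(y)H_i(w).$$
It has mass one. Its output is the Taylor polynomial of degree $k$ of $\varphi(w-\zeta z^l)$ in the shift, with $L_1$ remainder $O(\zeta^{k+1})$. Its expected negative mass is at most $E|P(y,Z)|^{k+1}=O(\zeta^{k+1})$, where $Z$ is an independent standard normal variable. Since $k$ is arbitrary, these errors are negligible.

Each piece thus gives an observation of $a^l$ with precision $\zeta^2t^l$. Their average has precision $cNt^{l-3/2}\ge cN\sqrt t$, which exceeds $N^{1+\varrho/4}$ for large $n$. ∎

**Lemma 5.4.** *Fix $\delta\in(0,1)$ and $C_0$. Let $\nu_0$ be a known measure of mass at most $C_0N$. Let $b$ be a known function with $|b|\le S$, where $S\ge1$. Put*
$$v=(1+\delta)\int b^2d\nu_0+\delta N .$$

*(a) If $S$ is fixed, there is $\eta_0=\eta_0(\delta,C_0,S)>0$ with the following property. A Poisson process with unknown intensity $\nu$, where $\int|d\nu-d\nu_0|\le\eta_0N$, can be turned into a variable with law $\mathcal N(\int b\,d\nu,\ v)$.*

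*(b) If $S\le N^{1/10}$ and $|a|S\le\delta/20$, an observation of $a$ with precision $v$ can be turned into a Poisson process with intensity $(1+ab)\nu_0$.*

*Proof.* Choose $h\le1$ with $4h^2C_0\le\delta$. Round $b$ at random, without bias, to a neighbouring point of $h\mathbb Z$. This gives nonnegative functions $w_\sigma$, indexed by $\sigma\in h\mathbb Z$ with $|\sigma|\le2S$, such that
$$\sum w_\sigma=1,\qquad\sum\sigma w_\sigma=b,\qquad\sum\sigma^2w_\sigma\le b^2+h^2 .$$
Put $\lambda_\sigma=\int w_\sigma d\nu_0$. Note that $\sum\sigma^2\le CS^3$, with $C$ depending only on $h$.

(a) Give each point of the process the label $\sigma$ with probability $w_\sigma$. The counts of the labels are independent Poisson variables, with means $\int w_\sigma d\nu\le\lambda_\sigma+\eta_0N$. By Lemma 5.2 they can be turned into normal variables with the same means and with variances $(1+\delta)(\lambda_\sigma+\eta_0N)$.

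The sum of these variables with weights $\sigma$ has mean $\int b\,d\nu$. Its variance is known, and is at most
$$(1+\delta)\left(\int b^2d\nu_0+h^2C_0N+CS^3\eta_0N\right).$$
This is at most $v$ for small $\eta_0$. Add independent noise to reach variance $v$.

(b) Put $\bar\lambda_\sigma=\lambda_\sigma+\sqrt N$. Split the observation into pieces of precision $(1+\delta/2)\sigma^2\bar\lambda_\sigma$. The total precision is at most $v$ for large $n$, because $S^3\sqrt N=o(N)$.

For $\sigma\ne0$, an affine transformation of the corresponding piece has law
$$\mathcal N\bigl((1+a\sigma)\bar\lambda_\sigma,\ \bar\lambda_\sigma/(1+\delta/2)\bigr).$$
The mean is at least $1+\delta/4$ times the variance, and at least $\sqrt N/2$. Lemma 5.2 turns this variable into a Poisson count with the same mean. For $\sigma=0$ such a count is generated directly.

Thin the count so that its mean becomes $(1+a\sigma)\lambda_\sigma$. Place that many points independently with law $w_\sigma\nu_0/\lambda_\sigma$. The superposition of all these points has intensity $\sum(1+a\sigma)w_\sigma\nu_0=(1+ab)\nu_0$. ∎

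### 5.2. Properties of the classes

Fix an integer $R\ge2$, and put $M'=\lfloor n^{a_1}\rfloor$ and $M=RM'$. Let $\Phi_J$ be the Fejér kernel, with Fourier coefficients $(1-|k|/J)_+$. Define
$$V(x)=\prod_{i=1}^d\frac{R\Phi_M(x_i)-\Phi_{M'}(x_i)}{R-1},\qquad U(x)=\prod_{i=1}^d\frac{R\Phi_M(x_i)+\Phi_{M'}(x_i)}{R-1}.$$
Then $|V|\le U$, and $\omega=\int U=((R+1)/(R-1))^d$. Convolution with the de la Vallée Poussin kernel $V$ fixes $\mathcal T_{M'}$.

The kernel $U/\omega$ is an approximate identity. For every continuous $h$, uniformly in $x$,
$$(h*U)(x)\to\omega h(x),\qquad \frac1m\sum_jU(x_j-x)h(x_j)\to\omega h(x). \tag{5.2}$$
For the second limit, approximate $h$ by a fixed trigonometric polynomial and use (5.1).

Write $\|u\|_\alpha=\|u\|_\infty+|u|_\alpha$. Put $\beta'=\beta-d(1/r-1/q)_+$, taking $q=\infty$ for the pointwise loss. The following standard facts hold uniformly over the scale.

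$(C1)$ The union $\mathcal F$ of the classes is relatively compact in $C(\mathbb T)$. One has $|u*k|_\alpha\le\|k\|_1|u|_\alpha$. On each fixed space $\mathcal T_{M_0}$, one has $|u|_\alpha\le C(M_0)\|u\|_\infty$.

$(C2)$ One has $\|uv\|_\alpha\le C(\|u\|_\infty\|v\|_\alpha+\|u\|_\alpha\|v\|_\infty)$. If $H\in C^\infty(\Theta^2)$, then $\|H(u,v)\|_\alpha$ is bounded when $u,v$ take values in $\Theta$ and have bounded norms $\|\cdot\|_\alpha$. See Moser (1966) and Hörmander (1976, Appendix A).

$(C3)$ One has
$$\|u-u*V\|\le C_R|u|_\alpha M^{-\beta'},\qquad\|u-u*V\|_\infty\le C_R|u|_\alpha M^{-\beta_0}.$$
These follow from the Jackson and Nikol'skii inequalities (Nikol'skii, 1975), since $V$ fixes $\mathcal T_{M'}$ and $\|V\|_1\le\omega$.

$(C4)$ In a smooth model, every estimator satisfies, for large $n$,
$$R_n(T;\alpha)\ge c\max\{n^{-\beta/(2\beta+d)},\ n^{-\beta'/(2\beta_0+d)}\}.$$

To see $(C4)$, note that a first-order expansion gives $\int(\sqrt{\pi_\theta}-\sqrt{\pi_{\theta'}})^2d\mu\le C(\theta-\theta')^2$. The usual lower bounds, with smooth bumps of integral zero, therefore apply in each model (Tsybakov, 2009, Chapter 2).

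Assouad's lemma, or the two-point argument for the pointwise loss, gives the first term. If $q\le r$, the first term dominates the second. If $q>r$, compare a constant with one bump of width $h=n^{-1/(2(\beta-d/r)+d)}$ and height $ch^{\beta-d/r}$. This gives the lower bound $ch^{\beta'}$, which dominates the second term.

We treat (R) and (D) together by means of a Poisson process with intensity proportional to $\pi_{f(x)}(y)\,dx\,\mu(dy)$. For (D), the variable $y$ has only one value and $\pi_\theta=\theta$. Then $s_{1,\theta}=1/\theta$, and $s_{l,\theta}=0$ for $l\ge2$.

### 5.3. From Gaussian observations to a smooth model

**Proposition 5.5.** *Fix $\gamma\in(0,1)$ and a smooth model. Let $g\in\mathcal T_M$ take values in $\Theta$. Suppose that we have independent observations of the values $g(x_j)$, with known precisions*
$$t_j\ge(1+\gamma)NI(g(x_j)).$$
*They can be turned into the data of the model at the function $g$, with sample size $n$. In model (D) we require $|\int g-1|$ to be below a constant depending on $\gamma$, and the output is a sample from $g/\int g$.*

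*Proof.* **Step 1: localization.** Put $c_0=\gamma\min I/6$. Split each observation into three auxiliary observations of precision $c_0N$ and one main observation. The main observation has precision at least $(1+\gamma/2)NI(g(x_j))$.

Round the first auxiliary observation to a finite grid in $\Theta$ of mesh $1/N$, and call the result $\theta_j$. Outside a negligible event, $|\theta_j-g(x_j)|\le N^{-1/3}$ for all $j$. We condition on such values $\theta_j$.

By Bernstein's inequality, the oscillation of $g$ on $C_j$ is $O(M/K)$. So there is $\varrho\in(0,1/3)$ such that, for large $n$ and $x\in C_j$,
$$M/K\le N^{-\varrho},\qquad|g(x)-\theta_j|\le N^{-\varrho},\qquad|g(x)-g(x_j)|\le N^{-\varrho}.$$

**Step 2: expansion.** Fix a large integer $k$ and a tensor grid of $k^d$ nodes $\xi_i$ in $[-1/2,1/2]^d$. Put $z_{ji}=x_j+\xi_i/K$. Let $\ell_i$ be the corresponding Lagrange polynomials on $C_j$. They are uniformly bounded, and they sum to one.

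Suppressing the index $j$, define
$$a_0=g(x_j)-\theta_j,\qquad a_{1i}=g(z_{ji})-g(x_j),\qquad a_{li}=(g(z_{ji})-\theta_j)^l\quad(2\le l\le k).$$
For $l\le k$, the function $(g-\theta_j)^l$ is a bounded element of $\mathcal T_{kM}$. By Bernstein's inequality, its interpolation error on $C_j$ is $O((M/K)^k)$.

Taylor's formula in $L_1(\mu)$ now gives, uniformly for $x\in C_j$,
$$\pi_{g(x)}=\pi_{\theta_j}\Bigl(1+a_0s_1+\sum_{l=1}^k\sum_ia_{li}\,\ell_i(x)\,s_l\Bigr)+O_{L_1(\mu)}(N^{-\varrho k}), \tag{5.3}$$
where $s_l=s_{l,\theta_j}$. Replace each $s_l$ by zero where $|s_l|>N^{\varrho/4}$. By $(S2)$, this adds a negligible $L_1$ error.

**Step 3: observations of the coefficients.** The main observation gives $a_0$ with precision at least $(1+\gamma/4)NI(\theta_j)$, for large $n$.

For $u\in\mathcal T_M$, formula (5.1) and Parseval's identity give
$$\sum_j\bigl(u(z_{ji})-u(x_j)\bigr)^2\le C(M/K)^2\sum_ju(x_j)^2,\qquad\sum_ju(z_{ji})^2=\sum_ju(x_j)^2 .$$

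Apply Lemma 5.1 and the first relation to the second auxiliary family. We obtain independent observations of all the $a_{1i}$, in all cubes, with precision $N^{1+\varrho/4}$.

Apply Lemma 5.1 and the second relation to the third auxiliary family. We obtain $k$ independent observations of every $g(z_{ji})$, each with precision $c_0N/k^{d+1}$. Subtract $\theta_j$ and use Lemma 5.3. This gives independent observations of all the $a_{li}$ with $l\ge2$, again with precision $N^{1+\varrho/4}$.

**Step 4: models (R) and (D).** Take $\delta>0$ small compared with $\gamma$. Put $n'=(1+\delta)n$, $w_0=1-\delta$ and $w=\delta/k^{d+1}$. Let $\nu=n'\pi_{\theta_j}(y)\,dx\,\mu(dy)$, with $x$ restricted to $C_j$.

The main term of (5.3), multiplied by $n'$, is the intensity
$$\Bigl(1+a_0\frac{s_1}{w_0}\Bigr)w_0\nu+\sum_{l,i}\Bigl(1+a_{li}\frac{\ell_is_l}w\Bigr)w\nu .$$
Lemma 5.4(b) applies to each summand, with $S=O(N^{\varrho/4})$. The first summand requires precision at most
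$$\frac{(1+\delta)^2}{1-\delta}NI(\theta_j)+\delta N\le(1+\gamma/4)NI(\theta_j).$$
Each other summand requires precision $O(N)$, by $(S2)$. Step 3 supplies all these observations.

Superpose the simulated processes over all summands and all cubes. The total variation distance between two Poisson processes is at most the $L_1$ distance between their intensities. Hence the result is a Poisson process with intensity $n'\pi_{g(x)}(y)$, with error $O(nN^{-\varrho k})$ plus a negligible term. The integer $k$ can be taken arbitrarily large.

Except with exponentially small probability, this process has at least $n$ points. In (D) this uses the restriction on $\int g$. Choosing $n$ of the points at random gives the required sample.

**Step 5: model (W).** The same expansion gives, on $C_j$,
$$\Gamma(g)=\Gamma(\theta_j)+a_0\Gamma'(\theta_j)+\sum_{l,i}a_{li}\,\ell_i\,\frac{\Gamma^{(l)}(\theta_j)}{l!}+O(N^{-\varrho k}).$$
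Consider white noise on $C_j$ with drift $ab(x)$ and variance parameter $w/n$. By sufficiency, it is equivalent to an observation of $a$ with precision $(n/w)\int_{C_j}b^2$.

We can therefore simulate the term containing $a_0$ with variance parameter $w_0/n$, and each term containing an $a_{li}$ with variance parameter $w/n$. Add these independent processes and the known drift $\Gamma(\theta_j)$. The variance parameter of the sum is $1/n$. The remainder in the drift contributes $O(\sqrt n\,N^{-\varrho k})$ in total variation. ∎

### 5.4. From the data to Gaussian observations

Let $\mathcal E$ be as in Theorem 2.1. Fix a small $\delta>0$, and choose $R$ so that $\omega\le1+\delta$. In this subsection and the next, $C$ does not depend on $\delta$ or $\eta$, while $C_\delta$ may depend on $\delta$.

**Proposition 5.6.** *There is $G\in C^\infty(\Theta^2)$, depending on $\delta$, with*
$$G(\theta,\theta)=\theta,\qquad\partial_2G(\theta,\theta)=1,$$
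*such that the following holds for every sufficiently small $\eta>0$. From the data of $\mathcal E$ one can construct a function $\theta_0$ and variables $Z_1,\dots,Z_m$. The function $\theta_0$ belongs to a fixed finite set of trigonometric polynomials with values in $\Theta$. Uniformly in $f\in\mathcal F$:*

*(i) Outside a negligible event, $\|\theta_0-f\|_\infty\le\eta$, and $|\theta_0|_\alpha\le(1+\delta)L$ for every $\alpha$ with $f\in F_\alpha$.*

*(ii) Given such a $\theta_0$, put $\tilde f=G(\theta_0,f)$. Up to negligible error, the $Z_j$ are independent observations of $(\tilde f*V)(x_j)$, with precisions $NI(\theta_0(x_j))/(1+C\delta)$.*

*If the classes are restricted to densities, then $\int\theta_0=1$. If $\mathcal E$ is (D), then $\tilde f=f$.*

*Proof.* In (R) and (D), draw a Poisson number with mean $(1-\delta)n$ and keep that many observations. The sample is insufficient only with exponentially small probability. Thinning then gives independent Poisson processes of rates $\delta n$ and $n_1=(1-2\delta)n$. In (W), split the data into independent white noises with $n$ replaced by $\delta n$ and by $n_1$. In each case the first part is used for the pilot.

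**The pilot.** Consider the functionals $f\mapsto\iint h(x,y)\pi_{f(x)}(y)\,dx\,\mu(dy)$ with bounded $h$. In (W), consider $f\mapsto\int h\,\Gamma(f)$ instead. These functionals are continuous, and they separate the points of the compact closure of $\mathcal F$.

Fix $\eta'>0$. By compactness, finitely many of the functionals separate, by a positive margin, all pairs at uniform distance at least $\eta'$. Each functional can be estimated to any fixed accuracy with exponentially small failure probability. Match these estimates over a sufficiently fine finite net in $\mathcal F$. This gives $\check\theta$ with $\|\check\theta-f\|_\infty\le\eta'$, outside an event of exponentially small probability.

Let $\theta_0$ be the convolution of $\check\theta$ with the product Fejér kernel of a fixed order $M_0$. By $(C1)$, we can first choose $M_0$ large and then $\eta'$ small so that (i) holds.

**The map $G$ in (R) and (D).** We construct a bounded function $\psi(\theta',y)$ such that
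$$G(\theta',\theta)=\theta'+\int\psi(\theta',y)\bigl(\pi_\theta(y)-\pi_{\theta'}(y)\bigr)\mu(dy)$$
has the stated properties, and such that
$$\int\psi(\theta',y)^2\pi_{\theta'}(y)\,\mu(dy)\le\frac{1+\delta}{I(\theta')}. \tag{5.4}$$
For (D), take $\psi=1$.

For additive errors with density $\pi$, approximate $-\pi'/(I\pi)$ in $L_2(\pi)$ by a function $\psi_1\in C_c^\infty(\mathbb R)$. Normalize it so that $\int\psi_1'\pi=1$, and put $\psi(\theta',y)=\psi_1(y-\theta')$. Then $G$ is smooth because $\psi_1$ is smooth. No further regularity of $\pi$ is used.

For a smooth family, truncate $s_{1,\theta}/I(\theta)$ at a high level. For each $\theta$ this gives a bounded function $\psi_\theta$. On a neighbourhood of $\theta$, the derivative of $\theta'\mapsto\int\psi_\theta\pi_{\theta'}$ is as close to $1$ as we wish, and $\int\psi_\theta^2\pi_{\theta'}$ is as close to $1/I(\theta')$ as we wish.

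Combine finitely many of these functions by a smooth partition of unity in $\theta'$. Then divide by the smooth factor that makes $\partial_2G(\theta',\theta')=1$. Convexity of the square gives (5.4).

**The observations in (R) and (D).** Send each point $(x,y)$ of the second process to the index $j$ with probability $U(x_j-x)/(m\omega)$. These probabilities sum to one, by (5.1). We obtain independent Poisson processes with intensities
$$\nu_j=\frac{n_1}{m\omega}\,U(x_j-x)\,\pi_{f(x)}(y)\,dx\,\mu(dy).$$
Let $\nu_j^0$ be the same measure with $\theta_0$ in place of $f$. Put
$$b_j(x,y)=\frac{V(x_j-x)}{U(x_j-x)}\,\psi(\theta_0(x),y),$$
with $0/0=0$. The functions $b_j$ are bounded by $\sup|\psi|$. By (5.4) and (5.2), for large $n$,
$$\int b_j\,(d\nu_j-d\nu_j^0)=\frac{n_1}{m\omega}\bigl((\tilde f-\theta_0)*V\bigr)(x_j),\qquad \int b_j^2\,d\nu_j^0\le\frac{(1+2\delta)N}{I(\theta_0(x_j))}.$$

The family $\pi_\theta$ is uniformly continuous in $L_1(\mu)$. So, for small $\eta$, Lemma 5.4(a) applies to each pair $\nu_j,\nu_j^0$. Subtract the known terms, rescale, and add independent noise if necessary. This proves (ii).

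**Model (W).** Put
$$G(\theta',\theta)=\theta'+\frac{\Gamma(\theta)-\Gamma(\theta')}{\Gamma'(\theta')},\qquad u=\tilde f-\theta_0 .$$
After a known drift is subtracted, the second part of the data has drift $\sqrt{I(\theta_0)}\,u$ and noise level $n_1^{-1/2}$.

For every $u\in L_2$ we have $(u*V)^2\le\omega\,(u^2*U)$. Hence, by (5.2),
$$\sum_j\frac{NI(\theta_0(x_j))}{1+C\delta}\,(u*V)(x_j)^2\le n_1\int u^2I(\theta_0),$$
for a suitable $C$ and large $n$. Lemma 5.1 now gives (ii). ∎

### 5.5. Proof of Theorem 2.1

Fix $\gamma\in(0,1/4)$. We shall choose $\delta$ small depending on $\gamma$, then $\eta$ small depending on $\delta$, and finally let $n$ be large. We may assume that $T$ takes values in $\Theta$, since truncation reduces the loss.

Let $f\in F_\alpha$. Apply Proposition 5.6, and condition on a pilot satisfying (i).

**The linearized function nearly stays in the class.** Taylor's formula gives
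$$\tilde f-f=(f-\theta_0)^2H(\theta_0,f)$$
with $H\in C^\infty(\Theta^2)$. The norms $\|f\|_\alpha$ and $\|\theta_0\|_\alpha$ are bounded independently of $\eta$. Apply $(C2)$ to the product of $f-\theta_0$ and $(f-\theta_0)H(\theta_0,f)$. This gives
$$|\tilde f-f|_\alpha\le C_\delta\eta,\qquad\|\tilde f-f\|_\infty\le C_\delta\eta^2 .$$
Choose $\eta\le\delta$ so small that these bounds are at most $\delta L$ and $\delta$, respectively, throughout the scale. Require also that $\partial_2G(\theta',\theta)\ge1-\delta$ whenever $|\theta-\theta'|\le\eta$.

By $(C1)$ and $(C3)$, for large $n$,
$$|\tilde f*V|_\alpha\le(1+\delta)^2L,\qquad\|\tilde f*V-f\|_\infty\le2\delta .$$

**Contraction.** Fix an interior point $c$ of $\Theta$. Take $c=1$ if the classes are restricted to densities. Put $\delta'=C_1\delta$ and
$$g=\delta'c+(1-\delta')\bigl\{(1-\gamma)\,\tilde f*V+\gamma\theta_0\bigr\}. \tag{5.5}$$
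For large $n$ we have $g\in\mathcal T_M$. If $C_1$ is a sufficiently large constant, depending only on $c$ and $\Theta$, then
$$|g|_\alpha\le(1-\delta)L,\qquad A+\delta\le g\le B-\delta,\qquad\|g-\theta_0\|_\infty\le C\delta. \tag{5.6}$$

Apply the affine map (5.5) to the variables $Z_j$. This gives observations of $g(x_j)$ with precisions
$$t_j=\frac{NI(\theta_0(x_j))}{(1+C\delta)(1-\delta')^2(1-\gamma)^2}.$$
We have $(1-\gamma)^{-2}>1+2\gamma$, and $I$ is positive and uniformly continuous. So for small $\delta$,
$$t_j\ge(1+\gamma)NI(g(x_j)).$$

Proposition 5.5 now produces the data of $\mathcal E'$ at $g$. In both propositions we choose kernels with total error $O(n^{-p})$. None of these operations depends on $\alpha$.

**Application of $T$.** Suppose first that $\mathcal E'$ is not (D). By (5.6), $g$ belongs to $F_\alpha$. If the classes are restricted to densities, then $\mathcal E$ is (D), and so $\tilde f=f$ and $\int g=1$, as required. Let $\hat g$ be the result of applying $T$ to the simulated data. Then
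$$\bigl(E\|\hat g-g\|^p\bigr)^{1/p}\le R_n(T;\alpha)+O(n^{-1}).$$

Now suppose that $\mathcal E'$ is (D). Then $|\int g-1|\le C_\delta\eta^2$. For small $\eta$, the margins in (5.6) show that $g/\int g$ belongs to the restricted class $F_\alpha$. The condition of Proposition 5.5 on $\int g$ also holds. Apply $T$ to the simulated sample from $g/\int g$.

By (5.1), the average of the observations of the $g(x_j)$ estimates $\int g$ with error $O(n^{-1/2})$ in $p$th mean. Truncate this average to $[1-\delta,1+\delta]$, and let $\hat g$ be its product with $T$.

In both cases, the triangle inequality gives
$$\bigl(E\|\hat g-g\|^p\bigr)^{1/p}\le(1+\delta)R_n(T;\alpha)+O(n^{-1/2}). \tag{5.7}$$

**Inversion.** Invert the affine map (5.5) at $\hat g$. This gives an estimator $\hat h$ with
$$\hat h-\tilde f*V=\frac{\hat g-g}{(1-\delta')(1-\gamma)} .$$
Let $T^*(x)$ be the point $\theta$ of $\Theta\cap[\theta_0(x)-\eta,\theta_0(x)+\eta]$ for which $G(\theta_0(x),\theta)$ is closest to $\hat h(x)$.

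This interval contains $f(x)$, and $\partial_2G\ge1-\delta$ on it. Therefore, for every $x$,
$$|T^*(x)-f(x)|\le\frac{|\hat h(x)-\tilde f(x)|}{1-\delta}.$$

The estimator $T^*$ has values in $\Theta$. Thus failure of the pilot, and all simulation errors, contribute $O(n^{-1})$ to its risk. Combine this with (5.7) and $(C3)$. For $\delta$ small enough,
$$R_n(T^*;\alpha)\le(1+2\gamma)R_n(T;\alpha)+C_\gamma\bigl(M^{-\beta'}+n^{-1/2}\bigr).$$

Now $a_1>1/(2\beta_0+d)$, $\beta'\ge\beta_0$, and $\beta$ is bounded on the scale. By $(C4)$, the last term is therefore $o(1)\,R_n(T;\alpha)$, uniformly in $T$ and $\alpha$. Hence
$$R_n(T^*;\alpha)\le(1+3\gamma)R_n(T;\alpha)\qquad\text{for all }\alpha\in\mathcal A,\ n\ge n_0(\gamma),$$
where $n_0(\gamma)$ does not depend on $T$. Letting $\gamma$ decrease to zero sufficiently slowly with $n$ proves (2.1). ∎

## References

Brown, L.D., Carter, A.V., Low, M.G. and Zhang, C.-H. (2004). Equivalence theory for density estimation, Poisson processes and Gaussian white noise with drift. *Ann. Statist.* **32** 2074–2097.

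Brown, L.D. and Low, M.G. (1996a). Asymptotic equivalence of nonparametric regression and white noise. *Ann. Statist.* **24** 2384–2398.

Brown, L.D. and Low, M.G. (1996b). A constrained risk inequality with applications to nonparametric functional estimation. *Ann. Statist.* **24** 2524–2535.

Brown, L.D. and Zhang, C.-H. (1998). Asymptotic nonequivalence of nonparametric experiments when the smoothness index is 1/2. *Ann. Statist.* **26** 279–287.

Butucea, C. (2001). Exact adaptive pointwise estimation on Sobolev classes of densities. *ESAIM Probab. Statist.* **5** 1–31.

Cai, T.T. and Low, M.G. (2005). On adaptive estimation of linear functionals. *Ann. Statist.* **33** 2311–2343.

Cai, T.T. and Zhou, H.H. (2009). Asymptotic equivalence and adaptive estimation for robust nonparametric regression. *Ann. Statist.* **37** 3204–3235.

Efromovich, S. (1996). On nonparametric regression for iid observations in a general setting. *Ann. Statist.* **24** 1126–1144.

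Grama, I. and Nussbaum, M. (2002). Asymptotic equivalence for nonparametric regression. *Math. Methods Statist.* **11** 1–36.

Hansen, O.H. and Torgersen, E.N. (1974). Comparison of linear normal experiments. *Ann. Statist.* **2** 367–373.

Hörmander, L. (1976). The boundary problems of physical geodesy. *Arch. Rational Mech. Anal.* **62** 1–52.

Indritz, J. (1961). An inequality for Hermite polynomials. *Proc. Amer. Math. Soc.* **12** 981–983.

Klemelä, J. and Tsybakov, A.B. (2001). Sharp adaptive estimation of linear functionals. *Ann. Statist.* **29** 1567–1600.

Korostelev, A. and Nussbaum, M. (1999). The asymptotic minimax constant for sup-norm loss in nonparametric density estimation. *Bernoulli* **5** 1099–1118.

Lepski, O.V. (1990). On a problem of adaptive estimation in Gaussian white noise. *Theory Probab. Appl.* **35** 454–466.

Lepski, O.V. and Spokoiny, V.G. (1997). Optimal pointwise adaptive methods in nonparametric estimation. *Ann. Statist.* **25** 2512–2546. Section and theorem numbers refer to the preprint of October 1994.

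Lou, M., Bresler, G. and Pananjady, A. (2024). Computationally efficient reductions between some statistical models. arXiv:2402.07717.

Lou, M., Bresler, G. and Pananjady, A. (2025). Efficient reductions from a Gaussian source with applications to statistical-computational tradeoffs. arXiv:2510.07250.

Low, M.G. and Zhou, H.H. (2007). A complement to Le Cam's theorem. *Ann. Statist.* **35** 1146–1165.

Mammen, E. (1986). The statistical information contained in additional observations. *Ann. Statist.* **14** 665–678.

Moser, J. (1966). A rapidly convergent iteration method and non-linear partial differential equations I. *Ann. Scuola Norm. Sup. Pisa* **20** 265–315.

Nikol'skii, S.M. (1975). *Approximation of Functions of Several Variables and Imbedding Theorems.* Springer, Berlin.

Nussbaum, M. (1996). Asymptotic equivalence of density estimation and Gaussian white noise. *Ann. Statist.* **24** 2399–2430.

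Ray, K. and Schmidt-Hieber, J. (2018). The Le Cam distance between density estimation, Poisson processes and Gaussian white noise. *Math. Stat. Learn.* **1** 101–170.

Reiß, M. (2008). Asymptotic equivalence for nonparametric regression with multivariate and random design. *Ann. Statist.* **36** 1957–1982.

Sacks, J. and Strawderman, W. (1982). Improvements on linear minimax estimates. In *Statistical Decision Theory and Related Topics III*, **2** 287–304. Academic Press, New York.

Tsybakov, A.B. (1998). Pointwise and sup-norm sharp adaptive estimation of functions on the Sobolev classes. *Ann. Statist.* **26** 2420–2469.

Tsybakov, A.B. (2009). *Introduction to Nonparametric Estimation.* Springer, New York.

Young, E.H., Shah, R.D. and Samworth, R.J. (2026). Outrigger local polynomial regression. arXiv:2603.11282.
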